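# Convergence Rate Limits for Residual-Based Estimation of Panel Regression Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately the slope in a panel with interactive fixed effects of unrestricted strength can be estimated by minimizing a non-random function of the residual matrix. Least squares and the nuclear norm estimators of Moon and Weidner have this form. We show that no lower semicontinuous function, convex or not, has all its minimizers converging faster than $\sqrt{\min(N,T)}$ under the assumptions for which nuclear norm minimization attains that rate. We then consider i.i.d. normal errors, a regressor that is low-rank plus i.i.d. normal noise, a bounded number of factors, and $\log N\asymp\log T$. Here the best rate is $(NT)^{1/4}$ among functions that satisfy a regularity condition, which covers least squares with any penalty that uses at most half of the degrees of freedom. Among all measurable functions the best rate is exactly $(NT)^{1/4}\log(NT)$, if the true slope is required to beat all distant values with probability $1-1/(NT)$. A Chebyshev polynomial correction of the least squares objective attains it.

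**Keywords:** Interactive Fixed Effects, Weak Factors, Nuclear Norm, Non-convex Penalties, Lower Bounds

## 1 Introduction

We study the panel regression with one regressor,
$$
Y=\beta_0X+\Gamma_0+E,\qquad \Gamma_0=\lambda_0f_0', \tag{1}
$$
where $Y$ and $X$ are observed $N\times T$ matrices, $E$ contains the idiosyncratic errors, and the interactive fixed effects $\Gamma_0$ have rank at most $R$. We label the dimensions so that $N\ge T$. The singular values of a matrix $A$ are $s_1(A)\ge s_2(A)\ge\cdots$. Its nuclear, Frobenius and spectral norms are $\|A\|_1$, $\|A\|_2$ and $\|A\|_\infty$, and $\langle A,B\rangle=\operatorname{Tr}(A'B)$. The projector onto the column span of $A$ is $\mathbf P_A$, and $\mathbf M_A=I-\mathbf P_A$.

Moon and Weidner (2018, revised 2026), henceforth MW, propose to minimize $\|Y-\beta X\|_1$ or a nuclear norm penalized sum of squares. Their estimators converge at, or almost at, the rate $\sqrt T$, whatever the strength of the factors. The non-convex least squares (LS) estimator converges at the rate $\sqrt{NT}$ when the factors are strong and $N\asymp T$ (Bai 2009). One may hope that a better objective function combines the two properties. We therefore consider all estimators that minimize
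$$
Q(\beta)=\rho(Y-\beta X), \tag{2}
$$
where the *objective function* $\rho:\mathbb R^{N\times T}\to\mathbb R$ is non-random and may depend on $N$, $T$ and $R$.

Our first contribution is to show that the rate of MW cannot be improved in this class. For every lower semicontinuous $\rho$ we construct a design in which, with probability at least $1/2$, a value at distance of order $\sqrt{R/T}$ from $\beta_0$ does at least as well as every value within half that distance. For fixed $R$ and $N>T$ the design satisfies the assumptions of MW's Theorem 3. We use no convexity, smoothness or invariance of $\rho$.

Our second contribution is to show that a barrier remains when the errors are i.i.d. normal and the regressor is low-rank plus i.i.d. normal noise. For regular $\rho$, in a sense defined below, the estimation error in some one-factor design is at least of order $(NT)^{-1/4}$, with probability bounded away from zero. This covers LS with any penalty on $\Gamma$ that uses at most half of the degrees of freedom. For $N\asymp T$ the bound is again the rate of MW.

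Our third contribution is to determine what irregular functions can gain in the normal model, for fixed $R$ and $\log N\asymp\log T$. Suppose that $\beta_0$ must beat all distant values with probability $1-1/(NT)$. Then the optimal rate over all measurable $\rho$ is $(NT)^{1/4}\log(NT)$. For $N\asymp T$ the rate of MW can thus be improved by a logarithm and, in this sense, by no more.

The closest negative results for model (1) that we know concern particular procedures. Moon and Weidner (2015, Section 4.3) give an example in which LS with a redundant factor is only $\sqrt T$-consistent. MW conclude from simulations that their rates are sharp for their own estimators. Armstrong, Weidner and Zeleneev (2022) document the bias of LS under weak factors.

Faster rates are known for estimators that use $X$ separately from the residuals. Zhu (2019) attains $\sqrt{NT}$ in the normal model, and Armstrong, Weidner and Zeleneev (2022) attain it for general errors and $N\asymp T$. See also Chen and Freeman (2026). Our bounds explain why such methods leave the class (2).

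Lower bounds for classes of estimators are known in other models. Bellec (2018) and Celentano and Montanari (2022) treat convex penalties in high-dimensional regression. Yohai and Zamar (1993) bound the contamination bias of regression estimators that are based on residuals only, which is the nearest analogue of our question.

We also borrow several techniques. Likelihood ratio calculations for weak spikes are as in Onatski, Moreira and Hallin (2013) and Perry et al. (2018). The response of Chebyshev spectral statistics to a spike is familiar from signal detection (e.g., Chung and Lee 2019), and we derive it with the determinant method of Benaych-Georges and Nadakuditi (2012). Logarithmic gains from polynomial approximation are familiar from functional estimation (e.g., Cai and Low 2011).

Section 2 explains the mechanisms. Section 3 treats general errors, Section 4 treats i.i.d. normal errors, and Section 5 concludes. The proofs are in the appendix.

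## 2 Motivation of the Lower Bounds

### 2.1 Residual-Based Objective Functions

For a lower semicontinuous penalty $\pi:\mathbb R^{N\times T}\to[0,\infty]$ with $\pi(0)=0$, let
$$
\rho(A)=\min_\Gamma\left\{\tfrac12\|A-\Gamma\|_2^2+\pi(\Gamma)\right\}, \tag{3}
$$
and let $\widehat\Gamma(A)$ be a minimizer. A rank constraint gives LS, and a multiple of the nuclear norm gives MW's estimator $\widehat\beta_\psi$. Concave penalties on the singular values are further examples.

The class (2) also contains MW's estimator $\widehat\beta_*$, for which $\rho(A)=\|A\|_1$, and the square-root estimator of Beyhum and Gautier (2019). It allows tuning parameters that are non-random or are computed from $Y-\beta X$ at the same $\beta$. It does not contain general multi-step procedures. We call $\rho$ *spectral* if it depends only on the singular values.

### 2.2 How a Weak Factor Misleads the Objective Function

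This subsection is informal. Let $X=\Pi+Z$, where $\Pi$ is a strong factor structure and $Z$ is noise. The residual at $\beta_0+\Delta$ is
$$
(\Gamma_0-\Delta\Pi)+(E-\Delta Z).
$$
The term $\Delta Z$ raises every squared singular value by about $N\Delta^2$. The term $\Delta\Pi$ can move one singular value by as much as $\Delta\sqrt{NT}$.

Suppose that the squared singular values of $\Gamma_0+E$ are equally spaced with gap $N/T$, and that the largest belongs to the factor. At $\Delta=T^{-1/2}$ the largest can drop to the bottom, while each of the others moves up one place. The spectrum is then unchanged. Section 3 builds on this shift.

For i.i.d. errors we cannot choose the spectrum. However, a weak factor in a random direction changes the distribution of the residuals, to first order, exactly as an increase in the error variance does. An objective function has to respond to the variance, because that is how $\Delta Z$ shows up. So it also responds to weak factors. The response is analytic in the factor strength, which limits how quickly it can level off. Section 4 makes this precise.

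## 3 Lower Bounds for General Errors

**Theorem 1.** *Let $m=\lfloor T/2\rfloor$, $1\le R\le m/2$ and $\delta=\sqrt{R/m}$. Let $\rho$ be lower semicontinuous. Then there are a non-random $X$, a non-random $\Gamma_0$ of rank $R$, and a random $E$ with mean zero, such that:*

*(i) For every realization, $\|E\|_\infty\le3\sqrt N$, $E'X=0$ and $\mathbf M_{\lambda_0}E\mathbf M_{f_0}=E$.*

*(ii) $\|X\|_2^2\le3NT$, and $\mathbf M_{\lambda_0}X\mathbf M_{f_0}$ has $m-R$ non-zero singular values, all equal to $\sqrt N$.*

*(iii) With probability at least $1/2$,*
$$
Q(\beta_0+\delta)\le Q(\beta)\qquad\text{for all }|\beta-\beta_0|\le\delta/2. \tag{4}
$$

*If $\rho$ is spectral, then $E$ can be chosen so that (4) holds with probability one and $\|\operatorname{Var}(\operatorname{vec}E)\|_\infty\le18$.*

On the event (4), if $Q$ has a minimizer, then it has one at distance more than $\delta/2$ from $\beta_0$. The statement has to allow for ties, because $\rho$ may be constant.

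For fixed $R$ and $N>T$, properties (i) and (ii) imply all five conditions of MW's Theorem 3. The traces in their conditions (iii) and (v) are zero, and the other conditions are immediate. Hence $\widehat\beta_*$ is $\sqrt T$-consistent along any sequence of these designs, and no lower semicontinuous $\rho$ guarantees a faster rate under MW's conditions.

The bound is not caused by a lack of information. In these designs $\mathbf P_XY=\beta_0X+\mathbf P_X\Gamma_0$. If $m>3R$, then $\beta_0$ is the only $\beta$ with $\operatorname{rank}(\mathbf P_XY-\beta X)\le R$, so it can be computed from the data without error.

The design in Theorem 1 is tailored to $\rho$. A weaker conclusion holds for a fixed list of normal designs.

**Proposition 1.** *Let $T\ge2$, let $v_1,\dots,v_T$ be an orthonormal basis of $\mathbb R^T$, and let $d_{jk}=1+[(j-k-1)\bmod T]/T$. In design $k\in\{1,\dots,T\}$ let*
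$$
\Gamma_0=\lambda v_k',\qquad X=\sqrt T\,\lambda v_k'+Z,
$$
*where $\lambda$ and $Z$ have i.i.d. standard normal entries. Let $E$ have i.i.d. centered normal rows with covariance $\sum_jd_{jk}v_jv_j'-v_kv_k'$, and let $\lambda$, $Z$ and $E$ be independent. Then for every Borel function $\rho$ there is a design in this list with*
$$
\Pr\{Q(\beta_0+T^{-1/2})\le Q(\beta_0)\}\ge\frac1{2T}.
$$

The error covariance matrices have eigenvalues in $[1/2,2]$. With the standard basis the errors are independent and heteroskedastic over time. With the cosine basis they are serially correlated, and the factor $\sqrt Tv_k$ is bounded.

## 4 Optimal Rates for i.i.d. Normal Errors

From now on $n=\sqrt{NT}$, and $W$ denotes an $N\times T$ matrix of i.i.d. standard normal variables.

**Assumption 1.** *$E=\sigma W_0$ and $X=\Pi+\sigma_xZ$, where $W_0$ and $Z$ are independent copies of $W$ and $\sigma,\sigma_x>0$. The matrices $\Gamma_0$ and $\Pi$ are non-random and have rank at most $R$, where $R\ge1$.*

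Our lower bounds only use the subclass $\mathcal D$ of designs with $\sigma=\sigma_x=1$ and
$$
\Gamma_0=\frac{\theta}{\sqrt n}\,\lambda f',\qquad\Pi=\kappa\,\lambda f',\qquad\lambda\in\{\pm1\}^N,\quad f\in\{\pm1\}^T,\quad|\theta|\le1,\quad\kappa\in\{0,1\}.
$$
They therefore hold even if the variances are known and there is at most one factor.

### 4.1 Regular Objective Functions

For a locally Lipschitz $\rho$ with $\Lambda:=(\mathbb E\|\nabla\rho(W)\|_2^8)^{1/8}\in(0,\infty)$, define
$$
\eta(\rho)=\frac{\mathbb E\langle W,\nabla\rho(W)\rangle}{n\Lambda}\in[-1,1].
$$
In the model without factors, the numerator is the expected curvature of $Q$ at $\beta_0$, and $\Lambda$ bounds the standard deviation of the score. Thus $1/(\eta\sqrt{NT})$ is the usual sandwich standard error, with an eighth moment in place of the second. We call a sequence of objective functions *regular* if $\eta$ is positive and bounded away from zero.

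**Theorem 2.** *There is a universal constant $c>0$ such that the following holds for $n\ge2$. If $\eta=\eta(\rho)>0$, then in some design in $\mathcal D$, with probability at least $c\eta^3$, the function $Q$ has no global minimizer in*
$$
|\beta-\beta_0|\le c\,\eta^2\,(NT)^{-1/4}.
$$

The nuclear norm is regular, because $\Lambda=\sqrt T$ and $\mathbb E\|W\|_1\asymp T\sqrt N$. For penalized LS, regularity follows from a bound on the degrees of freedom that are spent on pure noise.

**Corollary 1.** *Let $n\ge2$ and let $\rho$ be given by (3), with $\mathbb E\langle W,\widehat\Gamma(W)\rangle\le NT/2$. Then in some design in $\mathcal D$, with probability at least $c$, every minimizer of $Q$ satisfies $|\widehat\beta-\beta_0|>c\,(NT)^{-1/4}$. The constant $c>0$ is universal.*

The corollary applies to LS with any fixed number of factors once $T$ is large. Theorem 4(ii) below shows that LS attains the rate when $\log N\asymp\log T$.

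### 4.2 Arbitrary Objective Functions

The rate proofs in MW, like most proofs for M-estimators, start from the fact that the estimator fits at least as well as the truth. The next theorem limits what the inequality $Q(\widehat\beta)\le Q(\beta_0)$ can deliver.

**Theorem 3.** *There are universal constants $c_0>0$ and $n_0$ such that the following holds. Let $n\ge n_0$ and $\delta=c_0/(\sqrt n\log n)$. For every Borel function $\rho$ there is a design in $\mathcal D$ with*
$$
\Pr\{Q(\beta_0+\delta)\le Q(\beta_0)\}\ge\delta/16 .
$$

This probability tends to zero, although only polynomially. The theorem is therefore a bound at high confidence levels. Unlike Theorems 1 and 2, it does not bound the rate in probability of the exact minimizer.

### 4.3 A Corrected Least Squares Objective

The logarithm in Theorem 3 cannot be removed. Let $r=2R$ and $J=\lceil(\log T)/20\rceil$, and let $\mathcal T_J$ be the Chebyshev polynomial of degree $J$. Define
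$$
P(x)=\frac3{2J^2}\left[1-\mathcal T_J\!\left(1-\frac{2x}3\right)\right].
$$
Standard properties of $\mathcal T_J$ give
$$
P(0)=0,\qquad P'(0)=1,\qquad0\le P\le\frac3{J^2}\ \text{ on }[0,3],\qquad|P(z)|\le3\cdot9^J\ \text{ for }|z|\le4. \tag{5}
$$
Let $p$ be the polynomial with $p(z+1/z)=P(z)+P(1/z)$, and let $\varphi(x)=p(\min\{x,5/2\})$. Put
$$
x_j(A)=\frac{s_j(A)^2-N-T}{n},\qquad\widehat\sigma^2(A)=\frac1{N(T-r)}\sum_{j>r}s_j(A)^2 .
$$
Minimizing $\widehat\sigma^2(Y-\beta X)$ gives LS with $r$ factors. Our objective function is
$$
\rho^\star(A)=n\log\widehat\sigma^2(A)+\sum_{j=1}^T\varphi\!\left(x_j\!\left(\frac A{\widehat\sigma(A)}\right)\right),
$$
with $\rho^\star(A)=0$ if $\widehat\sigma(A)=0$.

The proof shows that a factor with squared singular value $n\vartheta$, where $\vartheta<2$, adds approximately $P(\vartheta)$ to $\rho^\star$. By (5), this response has slope one at zero, as it must, but never exceeds $3/J^2$.

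**Theorem 4.** *Fix $R$, $a\ge1$ and $d>0$. Let Assumption 1 hold, and let $T\le N\le T^a$. There are constants $C=C(R)$ and $T_0=T_0(R,a,d)$ such that for $T\ge T_0$, with probability at least $1-T^{-d}$:*

*(i) For $\rho=\rho^\star$ we have $Q(\beta)>Q(\beta_0)$ whenever*
$$
|\beta-\beta_0|\ge\frac{C\,\sigma/\sigma_x}{(NT)^{1/4}\log T}.
$$

*(ii) For LS with $2R$ factors the same holds without the factor $\log T$.*

The theorem places no restriction on the size of $\Gamma_0$ or $\Pi$, and $\rho^\star$ does not require the variances to be known. On the stated event, minimizers exist and all of them satisfy the corresponding error bound. The degree $J$ grows very slowly, so $\rho^\star$ serves to identify the optimal rate and is not a recommendation for practice.

Let $\delta(\rho)$ be the infimum of all $\delta$ such that
$$
\Pr\{Q(\beta)>Q(\beta_0)\text{ for all }|\beta-\beta_0|\ge\delta\}\ge1-\frac1{NT}
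$$
in every design that satisfies Assumption 1 with $\sigma=\sigma_x=1$. Theorems 3 and 4(i) immediately give the following.

**Corollary 2.** *For fixed $R$ and $a$, as $T\to\infty$ with $T\le N\le T^a$,*
$$
\inf_{\rho\text{ Borel}}\delta(\rho)\asymp\frac1{(NT)^{1/4}\log(NT)} .
$$

## 5 Conclusions

When factors may be weak, the slow rate of nuclear norm estimation cannot be repaired by giving up convexity. Under MW's assumptions, $\sqrt{\min(N,T)}$ is optimal among all lower semicontinuous functions of the residuals. In the normal model with $N\asymp T$ it remains optimal among regular functions, and at high confidence levels arbitrary functions gain exactly a logarithm.

We have not determined whether the probability in Theorem 3 can be bounded away from zero. We also leave open the rate in probability of exact minimizers of arbitrary irregular functions in the normal model.

## A Appendix

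### A.1 Proofs for Section 3

**Proof of Theorem 1.** Let $\mathcal K$ be the set of matrices
$$
\sqrt N\sum_{j=1}^mb_ju_jv_j',\qquad\sqrt{(j-1)/m}\le b_j\le3,
$$
where $(u_j)$ and $(v_j)$ are orthonormal systems. The $b_j$ need not be ordered. The set is compact, so $\rho$ attains its minimum over $\mathcal K$ at some $B$. Let $b_j,u_j,v_j$ now refer to $B$.

Since $2m\le N$, we can choose orthonormal vectors $w_{R+1},\dots,w_m$ that are orthogonal to all $u_j$. For $j>R$ we have $b_j\ge\delta$, and we put
$$
c_j=\sqrt{b_j^2-\delta^2},\qquad e_j=\frac{c_ju_j+\delta w_j}{b_j},\qquad z_j=\frac{c_jw_j-\delta u_j}{b_j}.
$$
The vectors $u_1,\dots,u_R$ and $e_j,z_j$, $j>R$, are orthonormal, and $c_je_j-\delta z_j=b_ju_j$. Define
$$
\Gamma_0=2\sqrt N\sum_{j\le R}u_jv_j',\qquad
E_0=\sqrt N\sum_{j>R}c_je_jv_j',\qquad
X=\sqrt N\Big(\sum_{j\le R}\frac{2-b_j}{\delta}u_jv_j'+\sum_{j>R}z_jv_j'\Big).
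$$
Then (i) holds for $E=\pm E_0$. Property (ii) holds because $\|X\|_2^2\le N(4R/\delta^2+m)=5Nm$.

For $E=E_0$ the residual at $\beta_0+\Delta$ is
$$
A_\Delta=\sqrt N\Big(\sum_{j\le R}\Big[2-(2-b_j)\frac\Delta\delta\Big]u_jv_j'+\sum_{j>R}(c_je_j-\Delta z_j)v_j'\Big).
$$
In particular $A_\delta=B$.

Now let $|\Delta|\le\delta/2$. The square brackets lie in $[1,3]$. The vectors $c_je_j-\Delta z_j$ are orthogonal to each other and to $u_1,\dots,u_R$, and their squared lengths satisfy
$$
\frac{j-R-1}m\le b_j^2-\delta^2+\Delta^2\le9 .
$$
Relabel $j$ as $j-R$ if $j>R$, and as $m-R+j$ if $j\le R$. This shows that $A_\Delta\in\mathcal K$, and hence $\rho(A_\delta)\le\rho(A_\Delta)$. Taking $E=\pm E_0$ with equal probabilities proves (iii).

If $\rho$ is spectral, take $E=OE_0$, where $O$ is uniformly distributed over the orthogonal matrices that fix $u_1,\dots,u_R,z_{R+1},\dots,z_m$. Then $E$ has mean zero and (i) still holds. The residual is $OA_\Delta$, so (4) always holds. The vectors $Oe_j$ are mutually uncorrelated, and each has as its covariance a projector divided by $N-m$. Thus $\|\operatorname{Var}(\operatorname{vec}E)\|_\infty\le9N/(N-m)\le18$. ∎

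**Proof of Proposition 1.** In design $k$, the residuals at $\beta_0$ and at $\beta_0+T^{-1/2}$ are $A=\lambda v_k'+E$ and $A^+=E-Z/\sqrt T$. The pairs $((Av_j)_i,(A^+v_j)_i)$ are centered bivariate normal and independent across $(i,j)$.

The first component has variance $d_{jk}$. The second has variance $d_{jk}+1/T$ if $j\ne k$ and variance $1$ if $j=k$, which in both cases equals $d_{j,k-1}$. So $A^+$ in design $k$ has the law of $A$ in design $k-1$, with indices modulo $T$.

We can therefore construct a Markov chain $A_0,\dots,A_T$ whose consecutive pairs have the laws of $(A,A^+)$ in designs $T,T-1,\dots,1$. Its coordinates $(A_sv_j)_i$ are independent centered Gaussian chains, and each has the same variance at $s=0$ and $s=T$. Hence $(A_0,A_T)$ is exchangeable, and $\Pr\{\rho(A_T)\le\rho(A_0)\}\ge1/2$. On that event $\rho(A_s)\le\rho(A_{s-1})$ for some $s$. The union bound gives the result. ∎

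### A.2 Proofs for Section 4.1

Let $\Xi=\lambda f'/\sqrt n$, where $\lambda$ and $f$ have independent uniform signs. Then $\|\Xi\|_2^2=n$. Let $\mathcal L^\Xi_{\theta,w}$ be the density of $\theta\Xi+\sqrt{1+w/n}\,W$, given $\Xi$, with respect to the law of $W$. With $v=w/n$,
$$
\mathcal L^\Xi_{\theta,w}(A)=(1+v)^{-NT/2}\exp\Big\{\frac{\|A\|_2^2}2-\frac{\|A\|_2^2-2\theta\langle A,\Xi\rangle+\theta^2n}{2(1+v)}\Big\}.
$$
We also use this formula for complex $\theta$ and $w$. Let $\mathcal L_{\theta,w}$ be its average over $\Xi$. All $L^p$ norms refer to the law of $W$.

**Lemma A.1.** *Let $n\ge2$.*

*(i) $\|\mathcal L_{\theta,w}\|_{L^2}\le2$ for complex $|\theta|,|w|\le1/2$.*

*(ii) For $h\in L^2$, the function $F(\theta,w)=\mathbb E[h(W)\mathcal L_{\theta,w}(W)]$ is analytic on this set, bounded by $2\|h\|_{L^2}$, and even in $\theta$. It satisfies*
$$
F_{\theta\theta}(0,0)=2F_w(0,0)=n^{-1}\,\mathbb E\big[h(W)(\|W\|_2^2-NT)\big].
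$$

*(iii) Let $\mathcal B$ be an event, which may involve other variables besides $W$. For real $|x|\le1/2$, both $\mathbb E[\mathcal L_{x,0}(W)1_{\mathcal B}]$ and $\mathbb E[\mathcal L_{0,x^2}(W)1_{\mathcal B}]$ are at most $2\Pr(\mathcal B)^{1-4x^2}$.*

**Proof.** *Part (i).* Let $\widetilde\Xi$ be an independent copy of $\Xi$, and let $S=\langle\Xi,\widetilde\Xi\rangle$. A Gaussian integral gives
$$
\mathbb E_W\Big[\mathcal L^\Xi_{\theta,w}\overline{\mathcal L^{\widetilde\Xi}_{\theta,w}}\Big]=(1-|v|^2)^{-NT/2}\exp\Big\{\frac{|\theta|^2S+\operatorname{Re}(\bar w\theta^2)}{1-|v|^2}\Big\}\le e^{4/15}\exp\Big\{\frac{|\theta|^2S}{1-|v|^2}\Big\}. \tag{A.1}
$$
The variable $S$ is the product of two independent standardized sums of signs. Its odd moments vanish, and its even moments are at most those of a product of two independent standard normals. Hence $\mathbb Ee^{uS}\le(1-u^2)^{-1/2}$ for $|u|<1$. In (A.1) we have $0\le u\le4/15$, and (i) follows.

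*Part (ii).* The second moment stays bounded on a slightly larger set, so $F$ is analytic by the theorems of Fubini and Morera. It is even in $\theta$ because $\Xi$ is symmetric. At the origin,
$$
\partial_\theta^2\mathcal L(A)=\mathbb E\langle A,\Xi\rangle^2-n=\frac{\|A\|_2^2-NT}n=2\,\partial_w\mathcal L(A).
$$

*Part (iii).* Let $\mathcal O_\tau g(A)=\mathbb Eg(\tau A+\sqrt{1-\tau^2}\,W)$. Nelson's (1973) inequality states that $\|\mathcal O_\tau g\|_{L^p}\le\|g\|_{L^2}$ for $0<\tau\le1$ and $p=1+\tau^{-2}$. The operator is self-adjoint, so it maps densities to densities, and $\mathcal O_\tau\mathcal L_{\theta,w}=\mathcal L_{\tau\theta,\tau^2w}$.

For $x\neq0$ apply this with $\tau=2|x|$ to $\mathcal L_{1/2,0}$ and $\mathcal L_{0,1/4}$. Both densities in (iii) then have $L^p$ norm at most 2, and $1/p\le4x^2$. Hölder's inequality gives the claim. The case $x=0$ is trivial. ∎

**Proof of Theorem 2.** All constants in this proof are universal. Normalize $\Lambda=1$. By the Gaussian Poincaré inequality we can center $\rho$ so that $\mathbb E\rho(W)=0$ and $\|\rho\|_{L^2}\le1$.

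*Step 1: The expected objective prefers a false value.* Gaussian integration by parts gives $\mathbb E[\rho(W)(\|W\|_2^2-NT)]=n\eta$. Lemma A.1(ii) with $h=\rho$ and Cauchy's estimates yield
$$
F(\theta,w)=\frac\eta2(\theta^2+w)+O(\theta^4+w^2),\qquad|\theta|,|w|\le\frac14 .
$$
Let $t=\sqrt{c_1\eta}\le1/8$. Take the design with $\theta=2t$ and $\kappa=1$, and draw its signs at random. The residual at $\beta_0+s/\sqrt n$ is
$$
A_s=(2t-s)\,\Xi+V_s,\qquad V_s=E-sZ/\sqrt n,
$$
and it has density $\mathcal L_{2t-s,s^2}$. For small $c_1$,
$$
\mathbb E\rho(A_0)-\mathbb E\rho(A_t)=F(2t,0)-F(t,t^2)=\eta t^2+O(t^4)\ge\eta t^2/2 . \tag{A.2}
$$

*Step 2: The derivative along the path has a bounded second moment.* The map $s\mapsto\rho(A_s)$ is locally Lipschitz. Since $A_s$ has a density, almost surely for almost all $s$ its derivative is
$$
-\langle\nabla\rho(A_s),\Xi\rangle-\langle\nabla\rho(A_s),Z\rangle/\sqrt n .
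$$
Let $|s|\le t$. For the first term put $\Omega(W)=\mathbb E_\Xi[\mathcal L^\Xi_{2t-s,s^2}(W)\operatorname{vec}(\Xi)\operatorname{vec}(\Xi)']$. Then
$$
\mathbb E\langle\nabla\rho(A_s),\Xi\rangle^2\le\mathbb E\big[\|\Omega(W)\|_2\,\|\nabla\rho(W)\|_2^2\big]\le\big(\mathbb E\|\Omega(W)\|_2^2\big)^{1/2}.
$$
By (A.1), $\mathbb E\|\Omega(W)\|_2^2\le C\,\mathbb E[S^2e^{4|S|/15}]\le C$.

For the second term, condition on $\Xi$ and $V_s$. Then $Z$ is normal with mean $-sV_s/[\sqrt n(1+s^2/n)]$ and covariance at most the identity. Therefore
$$
\frac1n\,\mathbb E\langle\nabla\rho(A_s),Z\rangle^2\le\mathbb E\Big[\|\nabla\rho(A_s)\|_2^2\Big(\frac{\|V_s\|_2^2}{n^2}+\frac1n\Big)\Big]\le C .
$$
Here we used $\mathbb E\|V_s\|_2^4\le Cn^4$, and $\mathbb E\|\nabla\rho(A_s)\|_2^4\le2$, which follows from Lemma A.1(i).

*Step 3: Conclusion.* Let $\epsilon=c_2\eta t^2$ and $D=\min_{|s|\le\epsilon}\rho(A_s)-\rho(A_t)$. For small $c_2$, Step 2 and (A.2) give
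$$
\mathbb ED\ge\eta t^2/2-C\epsilon\ge\eta t^2/4,\qquad\mathbb ED^2\le Ct^2 .
$$
Thus $\Pr(D>0)\ge(\mathbb ED)^2/\mathbb ED^2\ge c\eta^3$. The same bound holds for at least one fixed choice of signs. If $D>0$, then no global minimizer lies within $\epsilon/\sqrt n$ of $\beta_0$. ∎

**Proof of Corollary 1.** The function $\rho(A)-\|A\|_2^2/2$ is finite and concave. So $\rho$ is locally Lipschitz, with $\nabla\rho(A)=A-\widehat\Gamma(A)$ almost everywhere. Comparing with $\Gamma=0$ in (3) gives $\|\nabla\rho(A)\|_2\le\|A\|_2$, and hence $\Lambda\le2n$. By assumption $\mathbb E\langle W,\nabla\rho(W)\rangle\ge n^2/2$. Theorem 2 applies with $\eta\ge1/4$. ∎

### A.3 Proofs for Section 4.2

**Lemma A.2.** *There are universal constants $c_1,C_1>0$ such that the following holds for $\ell\ge8$. Let $g$ be analytic on $|z|\le1/2$ with $|g|\le e^\ell$. Suppose that every point of $[-1/4,1/4]$ is within $c_1/\ell$ of some $x\in[-1/4,1/4]$ with $|g(x)|\le e^{4\ell x^2}$. Then $|g(z)|\le C_1$ for $|z|\le1/\ell$.*

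**Proof.** Let $\tilde g(z)=g(z)e^{-16\ell z^2}$. Then $|\tilde g|\le e^{5\ell}$ on the disc. Also $|\tilde g|\le1$ at the given points and at all real $x$ with $1/4\le|x|\le1/2$. Let $M=\max\{1,\max_{[-1/2,1/2]}|\tilde g|\}$.

In the upper half-disc, the harmonic measure of the semicircle at $z=x+iy$ is
$$
\frac2\pi\Big(\arctan\frac{2y}{1+2x}+\arctan\frac{2y}{1-2x}\Big),
$$
which is at most $11y$ for $|x|\le3/8$. The lower half-disc is symmetric. Since $\log|\tilde g|$ is subharmonic, we get $|\tilde g|\le e^{55}M$ for $|x|\le3/8$ and $|y|\le1/\ell$.

Cauchy's estimate now gives $|\tilde g'|\le e^{55}M\ell$ on $[-1/4,1/4]$. Hence $M\le1+e^{55}c_1M$, and $M\le2$ for $c_1=e^{-55}/2$. For $|z|\le1/\ell$ we conclude that $|g|\le e^2|\tilde g|\le2e^{57}$. ∎

**Proof of Theorem 3.** Let $\ell=\log n$ and $t=c_0/\ell$ with $c_0\le c_1$, so that $\delta=t/\sqrt n$.

*Step 1: Reduction to an indicator.* Let $m_0$ be a median of $\rho(W)$. The law of $W$ has no atoms, so there is a Borel set $\mathcal S$ with
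$$
\{\rho>m_0\}\subset\mathcal S\subset\{\rho\ge m_0\},\qquad\Pr(W\in\mathcal S)=1/2 .
$$
Let $h=1_{\mathcal S}$, and let $F$ be as in Lemma A.1. Note that $h(A^+)<h(A)$ implies $\rho(A^+)\le\rho(A)$. With $Z$ independent of $W$, put
$$
\mathcal B=\{h(W-\delta Z)\ne h(W)\},\qquad b=\Pr(\mathcal B).
$$

We use Borell's (1985) inequality. It states that if $W$ and $\widetilde W$ are jointly normal, each standard, with cross-covariance $\tau I$ and $\tau\ge0$, then among sets of given measures $\Pr(W\in\mathcal S,\widetilde W\in\widetilde{\mathcal S})$ is largest for parallel half-spaces.

Take $\tau=(1+\delta^2)^{-1/2}$, $\widetilde W=\tau(W-\delta Z)$ and $\widetilde{\mathcal S}=\tau\mathcal S$. Then $b$ is at least the error probability of some threshold rule that predicts the sign of a standard normal variable from another one with correlation $\tau$. The best such rule has error probability $\arccos(\tau)/\pi=\arctan(\delta)/\pi$. Thus, for large $n$,
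$$
b\ge\delta/4\ge e^{-\ell}. \tag{A.3}
$$

Subtracting $\delta Z$ increases the parameter $w$ by $t^2$. By Lemma A.1(iii) and (A.3), for $|x|\le1/4$,
$$
|F(x,t^2)-F(x,0)|\le2be^{4\ell x^2},\qquad|F(0,x^2+t^2)-F(0,x^2)|\le2be^{4\ell x^2}. \tag{A.4}
$$

*Step 2: Consequences of a small failure probability.* Suppose that the theorem fails for $\rho$. Then in every design in $\mathcal D$, the value of $h$ at the residual decreases from $\beta_0$ to $\beta_0+\delta$ with probability at most $\delta/16\le b/4$. The design $\theta=\kappa=0$ gives
$$
F(0,t^2)-F(0,0)\ge b-2\cdot b/4=b/2 . \tag{A.5}
$$
The designs with $\kappa=1$, averaged over the signs, give $F(\theta,0)\le F(\theta-t,t^2)+b/4$. Since $F$ is even in $\theta$, the same holds with $\theta+t$ on the right.

Together with (A.4), this bounds the difference of $F(\cdot,0)$ between neighbouring points of $t\mathbb Z\cap[-1/4,1/4]$ by $3be^{4\ell x^2}$, where $x$ is the point farther from zero.

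*Step 3: Analytic continuation.* Define
$$
g_1(z)=\frac t{3b}\cdot\frac{F(z,0)-F(0,0)}z,\qquad g_2(z)=\frac{t^2}{2b}\cdot\frac{F(0,z^2)-F(0,0)}{z^2}.
$$
Both functions are analytic on $|z|\le1/2$. By the maximum principle and (A.3), they are bounded there by $32\sqrt n\le e^\ell$.

Summing the differences from Step 2 gives $|g_1(x)|\le e^{4\ell x^2}$ at the points $x=\pm kt$, $k\ge1$, of $[-1/4,1/4]$. Summing the second bound in (A.4) gives $|g_2(x)|\le e^{4\ell x^2}$ at the points $x=\pm\sqrt k\,t$ of that interval. By Lemma A.2, both functions are bounded by $C_1$ on $|z|\le1/\ell$. Cauchy's estimate and the Schwarz lemma then give
$$
|g_1'(0)|\le C_1\ell,\qquad|g_2(t)-g_2(0)|\le2C_1\ell t .
$$

The identity $F_{\theta\theta}(0,0)=2F_w(0,0)$ says that $g_2(0)=\frac32\,t\,g_1'(0)$. By (A.5),
$$
\frac14\le g_2(t)\le\frac72C_1\ell t=\frac72C_1c_0 .
$$
This is a contradiction if $c_0<1/(14C_1)$. ∎

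### A.4 Proofs for Section 4.3

In this subsection, constants depend only on $R$, and $T$ is large. Define $\phi\in(-\pi/2,\pi/2)$ by $\tan\phi=\sigma_x(\beta-\beta_0)/\sigma$. Then
$$
Y-\beta X=\frac\sigma{\cos\phi}\,(\Gamma_\phi+W_\phi),\qquad W_\phi=W_0\cos\phi-Z\sin\phi. \tag{A.6}
$$
Here $\Gamma_\phi=UD_\phi V'$, where $D_\phi$ is $r\times r$, and the non-random matrices $U$ and $V$ have $r$ orthonormal columns and do not depend on $\phi$.

Put $y=\sqrt{T/N}$, $\varepsilon=T^{-1/3}$ and $\xi=T^{1/12}$. For complex $0<|\zeta|<1$ let
$$
\alpha=1+y\zeta,\qquad\mu(\zeta)=N+T+n(\zeta+1/\zeta)=\frac{n\alpha(1+\zeta/y)}\zeta,\qquad G=(\mu(\zeta)I-W'W)^{-1},
$$
$$
\mathcal G(\zeta)=\begin{pmatrix}U'(I+WGW')U&-\sqrt n\,U'WGV\\-\sqrt n\,V'GW'U&n\,V'GV\end{pmatrix},\qquad\mathcal G_0(\zeta)=\begin{pmatrix}\alpha I_r&0\\0&(\zeta/\alpha)I_r\end{pmatrix}.
$$
Finally, let $\Psi(W)=\sum_jp(x_j(W))$.

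**Lemma A.3.** *With probability at least $1-T^{-d}$, the following hold for $W=W_\phi$ and all $\phi$.*

*(a) For all $j$, $-2.05\le x_j(\mathbf M_UW)\le x_j(W)\le2.05$. Also $\|U'W\|_2^2\le2rT$ and $\big|\|W\|_2^2-NT\big|\le n\xi$.*

*(b) Uniformly in $1/5\le|\zeta|\le3/5$, we have $n^{-1}\operatorname{Tr}(W'WG)=\zeta+O(\varepsilon)$ and $\mathcal G=\mathcal G_0+O(\varepsilon)$.*

*(c) $|\partial_\phi\Psi(W_\phi)|\le C9^J\xi$ and $\big|\partial_\phi\|W_\phi\|_2^2\big|\le Cn\xi$.*

**Proof.** We show that each bound holds with room to spare at fixed $\phi$ and $\zeta$, outside an event whose probability is smaller than any power of $T$. A union bound over a grid with polynomially small mesh then gives uniformity. Indeed, once $\|W_0\|_2,\|Z\|_2\le2n$, the quantities in (a) have Lipschitz constants that are polynomial in $T$. Given (a), so do those in (b) and (c).

*Part (a).* For a standard normal $N_1\times T$ matrix with $N_1\ge T$, each of the events $s_1>\sqrt{N_1}+\sqrt T+u$ and $s_T<\sqrt{N_1}-\sqrt T-u$ has probability at most $e^{-u^2/2}$ (Davidson and Szarek 2001, Theorem II.13). Apply this with $u=\sqrt T/200$ to $W$, and with $N_1=N-r$ to $\mathbf M_UW$. If $\sqrt{N-r}-\sqrt T-u<0$, then $s_T\ge0$ suffices. The last two claims are chi-square tail bounds.

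*Part (b).* We use Theorem 2.4, equation (2.13), of Bloemendal et al. (2014). Fix $c,\epsilon>0$, and let $T\le N\le T^a$, $|z|\ge c$, $|z-(N+T)/n|\le1/c$ and $\operatorname{Im}z\ge T^{-1/2}$. The theorem gives
$$
\big|T^{-1}\operatorname{Tr}(W'W/n-z)^{-1}-m(z)\big|\le\frac{T^\epsilon}{T\operatorname{Im}z}
$$
outside an event of probability smaller than any power of $T$, uniformly in $z$. Here $m(z)$ is the solution with positive imaginary part of $1/m+z+yzm+y-1/y=0$. Substitution shows that $m(\mu(\zeta)/n)=-\zeta/\alpha$.

Choose a circle $|\zeta|\in\{0.65,0.75\}$ whose radius differs from $y$ by at least $0.05$. On it, $|\mu(\zeta)/n|$ is bounded below, and by (a) so is $|\zeta+1/\zeta-x_j(W)|$. We obtain
$$
\frac nT\operatorname{Tr}G=\frac1T\sum_j\frac1{\zeta+1/\zeta-x_j(W)}=\frac\zeta\alpha+O(\varepsilon) \tag{A.7}
$$
on that circle, using conjugation for the other half-plane and Lipschitz continuity near the real axis. Both sides are analytic inside the circle, so (A.7) holds there too.

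Since $\operatorname{Tr}(W'WG)=\mu\operatorname{Tr}G-T$ and $|\mu|=O(N)$, the first claim follows. It implies $N^{-1}\operatorname{Tr}(I+WGW')=\alpha+O(\varepsilon)$.

Now condition on the singular values of $W$. The left and right singular vectors are independent and uniformly distributed. By (a),
$$
\|WGW'\|_\infty=O(N/n),\qquad\|nG\|_\infty=O(1),\qquad\|\sqrt n\,WG\|_\infty=O(\sqrt{N/n}).
$$
Apply concentration on the unit sphere of $\mathbb R^N$ to the first and third matrices, and on that of $\mathbb R^T$ to the second, using polarization for off-diagonal entries. Each entry of $\mathcal G$ is then sub-Gaussian around its conditional mean, with scale $O(T^{-1/2})$. The conditional means are the two normalized traces above on the diagonal, and zero elsewhere. This proves the second claim.

*Part (c).* The matrix $\partial_\phi W_\phi$ is standard normal and independent of $W_\phi$. Given $W_\phi$, the two derivatives are therefore centered normal. Their standard deviations are at most $2n^{-1}\|W\|_2\max_j|p'(x_j(W))|$ and $2\|W\|_2$. By (a), (5) and Cauchy's estimate, these are $O(9^J)$ and $O(n)$. ∎

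**Lemma A.4.** *Let $W$ satisfy (a) and (b), and let $A=UDV'+W$. Then, uniformly over all $r\times r$ matrices $D$,*
$$
n\log\widehat\sigma^2(A)=\frac{\|W\|_2^2-NT}n+O(1),\qquad\rho^\star(A)=\Psi(W)+O(J^{-2}).
$$

**Proof.** *Step 1: The scale.* Let $q=\widehat\sigma^2(A)$. We have $A\mathbf M_V=W\mathbf M_V$ and $\mathbf M_UA=\mathbf M_UW$. Therefore
$$
\|W\|_2^2-\|U'W\|_2^2-r\,s_1(W)^2\le\sum_{j>r}s_j(A)^2\le\|W\mathbf M_V\|_2^2\le\|W\|_2^2-r\,s_T(W)^2 .
$$
By (a), both ends equal $\|W\|_2^2-rN+O(n)$. This gives $q=1+O(\xi/n)$ and the first claim.

*Step 2: Choice of a contour.* Write
$$
x_j(A/\sqrt q)=z_j+1/z_j,\qquad x_j(W)=w_j+1/w_j,\qquad|z_j|,|w_j|\ge1 .
$$
We have $s_j(A)\le s_1(W)$ for $j>r$, and $s_T(A)\ge s_T(\mathbf M_UW)$. Dividing by $q$ changes the corresponding bounds on $x_j$ by $O(\xi/T)$. So all $|w_j|<2$, and all $|z_j|<2$ apart from at most $r$ exceptions, which are real and positive.

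Rotating $U$ and $V$ does not affect (b). We may therefore assume that $D=\sqrt n\,\Theta$ with $\Theta=\operatorname{diag}(\sqrt{\vartheta_1},\dots,\sqrt{\vartheta_r})$. Choose $\gamma\in[2,3]$ different from all $|z_j|$ and with $|\gamma-\vartheta_k|\ge1/(4r)$ for all $k$. On the circle $|\zeta|=1/\gamma$ we then have
$$
|1-\vartheta_k\zeta|\ge c\,(1+\vartheta_k). \tag{A.8}
$$

*Step 3: A ratio of determinants.* On this circle consider
$$
\Phi(\zeta)=\frac{\det(\mu I-A'A/q)}{\det(\mu I-W'W)}=\prod_{j=1}^T\frac{(1-z_j\zeta)(1-\zeta/z_j)}{(1-w_j\zeta)(1-\zeta/w_j)}. \tag{A.9}
$$
We factor it as
$$
\Phi(\zeta)=\frac{\det(q\mu I-A'A)}{\det(q\mu I-W'W)}\cdot\det\big(I+(1-1/q)W'WG\big).
$$

The eigenvalues of $(1-1/q)W'WG$ are $O(\xi/T)$. By (b), the second factor is therefore $\exp\{\zeta\,n\log q+O(\xi\varepsilon)\}$.

For the first factor, write $q\mu(\zeta)=\mu(\tilde\zeta)$ with $\tilde\zeta=\zeta+O(\xi/T)$, and use
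$$
\det(\mu I-A'A)=\det\begin{pmatrix}I_N&A\\A'&\mu I_T\end{pmatrix}.
$$
Replacing $W$ by $A$ in this block matrix adds $\mathcal U\mathcal H\mathcal U'$, where
$$
\mathcal U=\begin{pmatrix}U&0\\0&\sqrt n\,V\end{pmatrix},\qquad\mathcal H=\begin{pmatrix}0&\Theta\\\Theta&0\end{pmatrix}.
$$
By block inversion and the matrix determinant lemma, the first factor equals $\det(I+\mathcal H\mathcal G(\tilde\zeta))$. By (b), $\mathcal G(\tilde\zeta)=\mathcal G_0(\zeta)+O(\varepsilon)$.

The matrix $I+\mathcal H\mathcal G_0$ splits into $2\times2$ blocks with determinants $1-\vartheta_k\zeta$. The corresponding blocks of $(I+\mathcal H\mathcal G_0)^{-1}\mathcal H$ are
$$
\frac1{1-\vartheta_k\zeta}\begin{pmatrix}-\vartheta_k\zeta/\alpha&\sqrt{\vartheta_k}\\\sqrt{\vartheta_k}&-\vartheta_k\alpha\end{pmatrix}.
$$
These are bounded by (A.8), however large $\vartheta_k$ is. So the first factor is $[1+O(\varepsilon)]\prod_k(1-\vartheta_k\zeta)$. Altogether,
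$$
\Phi(\zeta)=e^{\zeta\,n\log q+\chi(\zeta)}\prod_{k=1}^r(1-\vartheta_k\zeta), \tag{A.10}
$$
where $\chi$ is single-valued and analytic near the circle, and $|\chi|=O(\xi\varepsilon)$ on it.

*Step 4: Integration.* Define
$$
\mathcal I(g)=-\frac1{2\pi i}\oint_{|\zeta|=1/\gamma}P(1/\zeta)\,\frac{g'(\zeta)}{g(\zeta)}\,d\zeta .
$$
This functional turns products into sums. Since $P(0)=0$ and $P'(0)=1$, the residue theorem gives
$$
\mathcal I(1-u\zeta)=P(u)\,1\{|u|<\gamma\}\quad\text{for }|u|\ne\gamma,\qquad\mathcal I(e^{u\zeta})=-u .
$$
Integration by parts and (5) give $\mathcal I(e^\chi)=O(9^J\xi\varepsilon)=O(T^{-1/8})$, because $9^J\le9T^{1/8}$. Applying $\mathcal I$ to (A.9) and (A.10), we find
$$
n\log q+\sum_j\Big[P(z_j)1\{|z_j|<\gamma\}+P(1/z_j)\Big]=\Psi(W)+\sum_kP(\vartheta_k)1\{\vartheta_k<\gamma\}+O(T^{-1/8}).
$$

If $|z_j|<2$, the square bracket equals $\varphi(x_j(A/\sqrt q))$. For the at most $r$ other indices, both numbers lie in $[0,6/J^2]$ by (5). The sum over $k$ lies in $[0,3r/J^2]$. This proves the second claim. ∎

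**Proof of Theorem 4.** Work on the event of Lemma A.3. For $u>0$ we have $\rho^\star(uA)=\rho^\star(A)+2n\log u$. Also $-2\log\cos\phi\ge\phi^2$. By (A.6), Lemma A.4 and part (c) of Lemma A.3,
$$
Q(\beta)-Q(\beta_0)\ge n\phi^2-CT^{5/24}|\phi|-\frac C{J^2}\ge\frac{n\phi^2}2-\frac{C'}{J^2},
$$
where the last step uses $n\ge T$. The right side is positive if $|\phi|>\sqrt{2C'/n}\,/J$. This threshold tends to zero, so the condition holds whenever $|\tan\phi|$ is at least twice the threshold. That proves (i).

For (ii), the same argument with the first claim of Lemma A.4 gives
$$
n\log\widehat\sigma^2(Y-\beta X)-n\log\widehat\sigma^2(Y-\beta_0X)\ge n\phi^2-C\xi|\phi|-C\ge\frac{n\phi^2}2-C' ,
$$
which is positive if $|\phi|>\sqrt{2C'/n}$. ∎
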